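# When the Plurality Hierarchy Collapses, It Collapses Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

The plurality matrix of a population gives, for each subset of $m$ alternatives, the share of voters who put each member first. Ouaguenouni et al. showed that its rows form a strict hierarchy by subset size, and that on a known single-peaked axis the pairs determine every row. We ask which restrictions on preferences make the hierarchy collapse, and whether a collapse survives sampling error. Both answers depend on the VC dimension $v$ of the top segments of the admissible rankings. The level of collapse lies between $(1/2-o(1))v$ and $v$, and both bounds are tight. Our main result is that every collapse is stable: an error $\eta$ on subsets of size at most $v$ causes an error of at most $(2m)^{2v-2}\eta$ anywhere in the matrix. The proof rests on a subadditivity inequality for total variation on VC classes. For fixed $v$, it follows that $v$ comparisons per voter and polynomially many voters suffice to estimate the whole matrix, without knowing the underlying structure. For $d$-dimensional Euclidean preferences, the optimal number of comparisons per voter is $d$ if the positions of the alternatives are known, and $d+1$ otherwise.

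## 1 Introduction

A survey that looks for divisive proposals needs more than majority margins, but it can put only a few questions to each participant. Ouaguenouni et al. [1] study this tension through the *plurality matrix*, whose data of degree $k$ are the first-place shares within sets of size $k$. They show that rank variance needs degree 3, skewness degree 4 and kurtosis degree 5. They also show that the hierarchy collapses to degree 2 under the Plackett–Luce model and on a known single-peaked axis.

Which other restrictions on rankings cause a collapse, and can a survey always exploit one? There are two obstacles. A formula for high degrees in terms of low degrees might have exponentially large coefficients, which would make it useless on sampled data. It might also depend on an axis or an embedding that nobody knows.

**An unknown axis already defeats pairwise comparisons.** One population splits evenly between $a\succ b\succ c$ and its reverse. Another splits evenly between $b\succ a\succ c$ and its reverse. Each is single-peaked, and every pairwise contest is tied in both. Yet $a$ has the largest possible rank variance in the first population and zero variance in the second.

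**Contributions.** We show that the first obstacle never arises, and that the second can be removed with a bounded number of comparisons per voter.

- A restriction collapses the hierarchy exactly when the top segments of its rankings have bounded VC dimension. This dimension determines the level up to an asymptotically tight factor of two.
- We characterize level 2 exactly. A connected domain has level at most 2 if and only if it is a Condorcet domain.
- Every collapse amplifies errors by at most a polynomial in $m$.
- We give one polynomial-time protocol that works on all domains of a given dimension and checks its own assumption. Its cognitive load is optimal, already for Euclidean preferences.

**Related work.** Three lines of research are relevant. The first concerns small queries. Without restrictions, the plurality winner cannot be found from proper subsets [2], and approximating all rows requires subsets of size $\Theta(\sqrt m)$ [3]. Our indistinguishable profiles use the parity idea of [2]. For linear utilities, two comparisons per voter identify the population if every direction can be queried [4]. Here the alternatives are finite and fixed.

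The second concerns random choice on particular domains, such as single-crossing ones [5]. Closest to our question, Sprumont [6] identifies maximal domains on which pairwise data have a unique admissible extension. Valkanova [7] shows that choice data reveal membership in several classical domains. We treat arbitrary domains, all degrees and inexact data.

The third concerns inclusion–exclusion. Functions on a class of VC dimension $d$ are polynomials of degree at most $d$ [8]. Our upper bound on the level is a form of this fact, which gives no polynomial bound on the coefficients. Short formulas with small coefficients exist for balls and half-spaces [9], and these cover the upper bound for Euclidean preferences with known positions. For general set systems, the formulas of [10] have quasi-polynomial size, and the recovery methods of [11, 12] use marginals of logarithmic size. We obtain a polynomial bound from marginals of constant size on every VC class. The proof builds on the density bound for one-inclusion graphs [13] and on its use in Haussler's packing theorem [14].

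## 2 The Model

This section recalls the plurality matrix and defines the two parameters that we compare.

Let $\mathcal A$ be a set of $m$ alternatives. A **profile** $\pi$ is a distribution on the strict rankings of $\mathcal A$, and a voter is a sample from it. For $a\in S\subseteq\mathcal A$, let $p_S(a)$ be the probability that $a$ comes first within $S$. The vector $p_S$ is a row of the **plurality matrix**, of **degree** $|S|$. Entries may be zero. We write $S+a$ and $S-a$ for adding and removing an element.

The **upper set** of $a$ is $U_a=\{b:b\succ a\}$. For a distribution $P$ on sets, $P_I$ denotes the law of the intersection with $I$. If $P$ is the law of $U_a$ and $a\notin I$, Möbius inversion gives the Block–Marschak identity [15]:

$$P_I(U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,p_{(I\setminus V)+a}(a),\qquad U\subseteq I. \tag{1}$$

Knowing $P$ within total variation (TV) distance $\varepsilon$ gives every entry $p_S(a)$ within $\varepsilon$. It also gives the law of the rank $1+|U_a|$ within TV distance $\varepsilon$.

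**Definition 2.1.** A **domain** $D$ is a nonempty set of rankings. Its **level** $\ell(D)$ is the least $k\ge1$ with the following property: for every $T\subseteq\mathcal A$, two profiles supported on $D$ that share all rows $p_S$ with $S\subseteq T$ and $|S|\le k$ also share $p_T$. A **restriction** is a family of domains closed under deleting alternatives. It **collapses** if its levels are bounded.

For a restriction, the requirement $S\subseteq T$ loses nothing, because the domain induced on $T$ also belongs to the family.

A family $\mathcal F$ of sets *shatters* $T$ if every subset of $T$ equals $F\cap T$ for some $F\in\mathcal F$. The VC dimension $\operatorname{vc}(\mathcal F)$ is the largest size of a shattered set.

**Definition 2.2.** A **prefix** of a ranking is the set of its $j$ best alternatives, for some $0\le j\le m$. The **dimension** $v(D)$ is the VC dimension of the family of all prefixes of rankings in $D$.

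Let $\mathcal U_a$ be the family of upper sets of $a$ in $D$. Since $U_a$ and $U_a+a$ are both prefixes,

$$\operatorname{vc}(\mathcal U_a)\le v(D)-1. \tag{2}$$

Table 1 lists some examples. In a spatial domain, the alternatives have fixed positions and each voter ranks them by distance from her own position.

*Table 1: Bounds on the dimension, independent of $m$.*

| Domain | Prefixes | Bound on $v(D)$ |
|---|---|---|
| Single-peaked | intervals | $2$ |
| Single-peaked on a circle | arcs | $3$ |
| Any norm in the plane | balls | $3$ [16] |
| Euclidean norm in $\mathbb R^d$ | balls | $d+1$ [17] |
| Maximum norm in $\mathbb R^d$ | cubes | $\lfloor(3d+1)/2\rfloor$ [18] |

**Example 2.3.** Take alternatives $c_0,\dots,c_k$ and signs $s\in\{+,-\}^k$. Start from $c_0$. For $i=1,\dots,k$, put $c_i$ on top if $s_i=+$ and at the bottom otherwise. Let $\pi_k^0$ and $\pi_k^1$ be uniform on the resulting rankings with, respectively, an even and an odd number of plus signs.

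For $j<i$, the comparison of $c_i$ with $c_j$ depends only on $s_i$. Any $k-1$ comparisons therefore have the same joint law under both profiles. In particular, the profiles agree up to degree $k$. However, $c_0$ comes first with probability $2^{1-k}$ under $\pi_k^0$ and never under $\pi_k^1$. These rankings are group-separable, so group-separability does not collapse the hierarchy.

## 3 The Collapse of the Hierarchy

We first locate the level of a domain, then prove stability, and finally consider Euclidean preferences. Proofs are in Appendix A.

### 3.1 Level of a Domain

**Theorem 3.1.** *Every domain $D$ of dimension $v$ satisfies*

$$\frac v2-\sqrt{v\ln(v+1)}\ \le\ \ell(D)\ \le\ v .$$

*The upper bound is attained for every $v$. For every odd $v$, some domain of dimension $v$ has level at most $(v+1)/2$.*

Thus, in any planar spatial domain from Table 1, data up to degree 3 determine skewness, kurtosis and plurality scores.

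Level 2 has an exact description. Call $D$ *connected* if any two of its rankings are joined within $D$ by swaps of consecutive alternatives. Call it a *Condorcet domain* if no triple carries all three rankings $abc$, $bca$, $cab$. This is the classical condition excluding majority cycles [19].

**Proposition 3.2.** *A domain has level at most 2 if and only if no triple of alternatives carries two different pairs of mutually reversed rankings. A connected domain has level at most 2 if and only if it is a Condorcet domain.*

The example in the introduction is therefore the only obstruction at level 2. Connectedness is needed in the second statement, because the rankings of Example 2.3 form a Condorcet domain.

### 3.2 Stability of the Collapse

The proof of Theorem 3.1 recovers the rows one degree at a time. Tracking errors through that induction gives a bound at least exponential in $m$. The next inequality avoids this loss.

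**Theorem 3.3.** *Let $P,Q$ be distributions on the subsets of an $n$-element set. Suppose that one of the following holds:*

- *(a) $\operatorname{vc}(\operatorname{supp}P\cup\operatorname{supp}Q)\le d$ and $t=2d$;*
- *(b) $\operatorname{vc}(\operatorname{supp}P)\le d$ and $t=2d+1$.*

*If $n\ge t$, then*

$$\operatorname{TV}(P,Q)\le\sum_{|I|=t}\operatorname{TV}(P_I,Q_I).$$

For $d=0$, case (b) is the union bound. In general, forgetting an element reduces the distance only where an excess of $P$ cancels a neighboring excess of $Q$. Bounded VC dimension limits how many such neighbors there are.

**Theorem 3.4.** *Let $2\le v<m$, and let $\pi$ be supported on a domain $D$ with $v(D)\le v$.*

1. *Suppose that $\pi'$ is supported on $D$ and differs from $\pi$ by at most $\eta$ on every entry of degree at most $v$. Then, for each $a$, the two laws of $U_a$ are within TV distance $(2m)^{2v-2}\eta$.*
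2. *Suppose that $\pi'$ is any profile and differs from $\pi$ by at most $\eta$ on every entry of degree at most $v+1$. Then the same holds with $(2m)^{2v-1}\eta$.*

*These bounds apply in particular to every entry of the plurality matrix. The exponent of $m$ in part 1 cannot be less than $v-1$.*

Part 2 makes no assumption on $\pi'$, so degree $v+1$ replaces all knowledge of the domain. Stability also holds at the level itself, even when it is smaller than the dimension.

**Corollary 3.5.** *For every $k$ there are constants $C_k$ and $e_k=(4+o(1))k$ with the following property. If $\ell(D)\le k$, two profiles on $D$ that are $\eta$-close up to degree $k$ are $C_km^{e_k}\eta$-close on every entry.*

### 3.3 Disagreement Under Euclidean Preferences

A profile is *$d$-Euclidean* if it is supported on the Euclidean domain of some placement of the alternatives in $\mathbb R^d$.

**Proposition 3.6.** *Let $d\ge1$ and $m\ge d+2$. The largest level of a Euclidean domain in $\mathbb R^d$ is $d+1$. If the positions are unknown, data up to degree $d+2$ determine the plurality matrix of a $d$-Euclidean profile. Degree $d+1$ does not suffice, even among $d$-Euclidean profiles.*

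## 4 Elicitation Protocols Under a Collapse

We now turn stability into a protocol and give lower bounds.

### 4.1 The Star Protocol

A protocol meets independent voters one after another and asks each at most $\lambda$ pairwise comparisons. As in [1], $\lambda$ is its **maximum cognitive load**. Questions may be randomized and may depend on all earlier answers.

If $D$ is known, the chains of [1] estimate the rows of degree at most $v$ with load $v-1$. By Theorem 3.4, any profile on $D$ that fits the estimates closely enough is accurate on every row. With one more comparison, the protocol can learn the structure from the answers.

**Definition 4.1.** The **$v$-star protocol** with sample size $n_0$ does the following for each alternative $a$.

1. For each $I\subseteq\mathcal A-a$ of size $v$, ask $n_0$ new voters to compare $a$ with every member of $I$. Record the empirical law of $U_a\cap I$.
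2. Reject if, for some $I$, all $2^v$ outcomes were observed.
3. Let $\mathcal F_a$ consist of the sets $U\subseteq\mathcal A-a$ such that $U\cap I$ was observed for every $I$. Reject if $\mathcal F_a$ is empty.
4. Return a distribution on $\mathcal F_a$ whose marginals on the sets $I$ minimize the largest deviation from the recorded frequencies.

### 4.2 Estimating the Whole Matrix

**Theorem 4.2.** *Fix $v\ge2$, and let $m>v$ and $\varepsilon,\delta\in(0,1)$. For a suitable $n_0$, the $v$-star protocol has load $v$, runs in polynomial time and uses*

$$O_v\!\left(m^{5v-3}\,\varepsilon^{-2}\log(m/\delta)\right)$$

*voters. For every profile, both of the following hold with probability at least $1-\delta$:*

- *Unless it rejects, the protocol returns the law of every $U_a$ within TV distance $\varepsilon$.*
- *It does not reject if the support of the profile has dimension at most $v$.*

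The first guarantee needs no assumption on the profile. A designer who underestimates the dimension may get a rejection, but is unlikely to get a wrong answer.

**Proposition 4.3.**

1. *Let $d\ge1$, $m\ge d+2$ and $0<\varepsilon<2^{-d-1}$. The least load that allows estimating the matrix of every $d$-Euclidean profile within $\varepsilon$, with probability $2/3$, is $d$ for known positions and $d+1$ for unknown positions.*
2. *Let $2\le v<m$ and $0<\varepsilon<2^{1-v}$. On some known domain of dimension at most $v$, every protocol of load $\lambda$ that estimates the matrix within $\varepsilon$, with probability $2/3$, needs at least $\frac13\left(\frac{m-1}{2\lambda}\right)^{v-1}$ voters.*

The load in Theorem 4.2 is thus optimal, and the exponent of $m$ must grow linearly with $v$. Together, the results give a dichotomy.

**Corollary 4.4.** *For a restriction, the following are equivalent.*

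1. *It collapses the hierarchy.*
2. *Its domains have bounded dimension.*
3. *Some fixed load allows estimating the plurality matrix to any accuracy and confidence, given the domain and enough voters.*
4. *Some fixed load allows this without knowing the domain, with time and number of voters polynomial in $m$, $1/\varepsilon$ and $\log(1/\delta)$.*

## 5 Conclusions

The VC dimension of prefixes decides whether a restriction collapses the plurality hierarchy. If it is unbounded, no fixed number of comparisons per voter recovers the matrix. If it is bounded, a single protocol does so with polynomially many voters and without being told the structure.

**Limitations.** We locate the optimal exponent in Theorem 3.4(1) only between $v-1$ and $2v-2$. The bound on the number of voters is a worst-case guarantee and is large. Answers are assumed to be noiseless, and a small minority outside the domain can trigger a rejection. Collapses that come from the probabilities of the rankings, as in the Plackett–Luce model, are outside our characterization.

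## Appendix A. Deferred Proofs

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Suppose that two profiles on $D$ agree on the rows of all proper subsets of $T$ but differ on $p_T(a)$. Then $\mathcal U_a$ shatters $T-a$.*

*Proof.* Let $\gamma\ne0$ be the difference. By (1), the probabilities of $U_a\cap T=U$ differ by $(-1)^{|U|}\gamma$ for every $U\subseteq T-a$. Each such event therefore has positive probability under at least one of the profiles. ∎

*Upper bound.* If two profiles on $D$ differ on a row, pass to an inclusion-minimal subset on which they differ and apply Lemma A.1. Together with (2), this gives

$$\ell(D)\le 1+\max_a\operatorname{vc}(\mathcal U_a)\le v. \tag{3}$$

The theorem is immediate for $v=1$, so assume $v\ge2$. By Example 2.3 with $k=v-1$, the full domain on $v$ alternatives has level $v$.

*Lower bound.* Write $\ell=\ell(D)$. Let $T$ be a shattered set of size $v$, and put $h=\lfloor v/2\rfloor$. For each $h$-subset $W$ of $T$, choose a ranking in $D$ whose $h$ best members of $T$ form $W$. Mix these rankings with weights $w_W$. Then

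$$w_W=\sum_{a\in W}\Pr[U_a\cap T=W-a]. \tag{4}$$

By (1), the rows inside $T$ determine $w$. Hence so do those of degree at most $\ell$. The linear map sending $w$ to its sum and to these entries is injective on the simplex, and therefore injective. Comparing dimensions,

$$\frac{2^v}{v+1}\le\binom vh\le1+\sum_{s=2}^{\ell}s\binom vs\le v\sum_{s=0}^{\ell}\binom vs .$$

If $\ell=v/2-x$ with $x>0$, Hoeffding's inequality bounds the last sum by $2^ve^{-2x^2/v}$. Thus $2x^2/v\le\ln(v(v+1))$, which gives $x\le\sqrt{v\ln(v+1)}$.

*Tightness of the lower bound.* Let $v=2h+1$ and $\mathcal A=\mathbb Z_v$. Set $M_{bc}=1$ if $c-b\in\{1,\dots,h\}$, set $M_{bc}=-1$ if $b-c\in\{1,\dots,h\}$, and set $M_{bb}=0$. Let $D$ consist of the rankings satisfying

$$\sum_{c\in U_b}M_{bc}\le0\quad\text{for every }b.$$

The matrix $M$ is skew-symmetric and has zero column sums. So every set $W$ satisfies

$$\sum_{b\in W}\sum_{c\in W}M_{bc}=0=\sum_{b\notin W}\sum_{c\in W}M_{bc}.$$

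If $W\neq\emptyset$, the first equality gives some $b\in W$ that may be placed directly after $W-b$. If $W\ne\mathcal A$, the second gives some $b\notin W$ that may be placed directly after $W$. Repeating both steps builds a ranking in $D$ with prefix $W$. Hence $v(D)=v$.

Put $N_b=\{c:M_{bc}=-1\}$. Every $U\in\mathcal U_b$ satisfies $|U\triangle N_b|=h+\sum_{c\in U}M_{bc}\le h$. No member of $\mathcal U_b$ disagrees with $N_b$ on $h+1$ elements, so $\operatorname{vc}(\mathcal U_b)\le h$. By (3), $\ell(D)\le h+1$. ∎

### A.2 Proof of Proposition 3.2

Suppose that a triple carries two reversed pairs. The uniform distributions on the two pairs tie all contests within the triple. They have different middle alternatives, and hence different rows on the triple. So the level exceeds 2.

Conversely, suppose that no triple carries two reversed pairs. Encode a ranking of $a,b,c$ by the signs of the comparisons $ab$, $bc$, $ca$. The six codes are $\pm z_1,\pm z_2,\pm z_3$, where

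$$z_1=(-1,1,1),\qquad z_2=(1,-1,1),\qquad z_3=(1,1,-1)$$

are linearly independent. An affine dependence must give $z_i$ and $-z_i$ the same coefficient $\alpha_i$, with $\sum_i\alpha_i=0$. A nonzero dependence thus needs two reversed pairs. So pairwise data determine the distribution on each triple.

By Lemma A.1, it remains to exclude that $\mathcal U_a$ shatters three alternatives. Suppose it does, and name them $b,c,e$ so that $a\succ b\succ c\succ e$ occurs. Let $x$ precede $y$ in the list $b,c,e$. By shattering, the reversed pair $xay$, $yax$ occurs. Since $axy$ occurs, $yxa$ does not. Shattering then forces $xya$ to occur, so $ayx$ does not.

Thus $x\succ y$ whenever they lie on the same side of $a$. The upper sets $\{c\}$, $\{e\}$, $\{b,e\}$, $\{c,e\}$ now induce $cbe$, $ebc$, $bec$, $ceb$. These form two reversed pairs, a contradiction.

Finally, the rankings of a triple form a hexagon under consecutive swaps, and a connected domain induces a connected subset of it. Reversed rankings are opposite vertices, and the triples excluded in a Condorcet domain are sets of three alternate vertices. A connected subset contains two opposite pairs exactly when it has at least five vertices. The same condition characterizes containing three alternate vertices. ∎

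### A.3 Proof of Theorem 3.3

For families $X,Y$, let $c(X,Y)$ count the pairs $(x,y)\in X\times Y$ with $|x\triangle y|\le1$. The next lemma extends the density bound of [13] to two families, using the shifting method of [14].

**Lemma A.2.** *If $\operatorname{vc}(X)\le d$, then $c(X,Y)\le d|X|+(d+1)|Y|$ for every $Y$.*

*Proof.* Shifting a family at $i$ replaces each member $x\ni i$ by $x-i$, unless $x-i$ is already present. This preserves the size of the family and does not increase its VC dimension [14].

Shifting both families at $i$ does not decrease $c(X,Y)$. To see this, split the cube into lines $L_z=\{z,z+i\}$ with $i\notin z$.

- A single line $L_z$ contributes $|X\cap L_z|\,|Y\cap L_z|$ both before and after the shift.
- If $|z\triangle z'|=1$, the pairs in $L_z\times L_{z'}$ contribute at most $\min(|X\cap L_z|,|Y\cap L_{z'}|)$. Equality holds after the shift.
- Other pairs of lines contribute nothing.

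Shift until both families are closed under taking subsets. Every member of $X$ is then shattered, so it has size at most $d$. Each $x$ lies in at most $d$ counted pairs with $y\subsetneq x$. Each $y$ lies in at most $d+1$ counted pairs with $x\subseteq y$. Indeed, such a pair requires $|y|\le d+1$, and the case $x=y$ requires $|y|\le d$. ∎

For disjoint $X,Y$, the quantity $c(X,Y)$ counts the cube edges between them. If $Z=X\cup Y$ has VC dimension at most $d$, the lemma gives $|Z|+2c(X,Y)\le c(Z,Z)\le(2d+1)|Z|$. Hence

$$c(X,Y)\le d(|X|+|Y|). \tag{5}$$

Now let $\mu=P-Q$ and $\Delta=\operatorname{TV}(P,Q)=\sum_x\mu^+(x)=\sum_x\mu^-(x)$. Let $\Delta_i$ be the distance after forgetting element $i$. Forgetting $i$ adds the two values of $\mu$ on each line, and for real $\alpha,\beta$,

$$(\alpha+\beta)^+=\alpha^++\beta^+-\min(\alpha^+,\beta^-)-\min(\alpha^-,\beta^+).$$

For $s>0$, put $X_s=\{x:\mu(x)>s\}$ and $Y_s=\{y:\mu(y)<-s\}$. Summing over all lines and all $i$ gives

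$$\sum_i(\Delta-\Delta_i)=\sum_{(x,y):\,|x\triangle y|=1}\min(\mu^+(x),\mu^-(y))=\int_0^\infty c(X_s,Y_s)\,ds .$$

We have $X_s\subseteq\operatorname{supp}P$ and $Y_s\subseteq\operatorname{supp}Q$, and both $|X_s|$ and $|Y_s|$ integrate to $\Delta$. The integral is therefore at most $t\Delta$, by (5) in case (a) and by Lemma A.2 in case (b). Consequently,

$$(n-t)\Delta\le\sum_i\Delta_i. \tag{6}$$

We finish by induction on $n$, the case $n=t$ being an identity. Forgetting an element does not increase VC dimension, so the induction hypothesis bounds each $\Delta_i$. Every $t$-set avoids exactly $n-t$ elements. Substituting into (6) and dividing by $n-t$ proves the theorem. ∎

### A.4 Proof of Theorem 3.4 and Corollary 3.5

**Lemma A.3.** *Assume (a) or (b) of Theorem 3.3, with $d\ge1$. Put $k=d$ in case (a) and $k=d+1$ in case (b), and assume $n\ge k$. Let $\eta_j$ be the maximum of $|P_I(U)-Q_I(U)|$ over $|I|=j$ and $U\subseteq I$. Then*

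$$\operatorname{TV}(P,Q)\le\frac{(2n)^t}{2\,k!}\,\eta_k .$$

*Proof.* Let $|I|=j>k$ and $\mu_I=P_I-Q_I$. The values of $\mu_I$ at two neighboring sets add up to a value of a marginal on $j-1$ elements. Their absolute values thus differ by at most $\eta_{j-1}$.

In case (a), $I$ is not shattered by the union of the supports, so $\mu_I$ vanishes at some set. Every subset of $I$ is within $j$ steps of that set.

In case (b), fix $i\in I$. Since $|I-i|>d$, some $U_0\subseteq I-i$ has $P_{I-i}(U_0)=0$. Then $\mu_I(U_0)$ and $\mu_I(U_0+i)$ are nonpositive, and their sum is at least $-\eta_{j-1}$. Both have absolute value at most $\eta_{j-1}$, and every subset of $I$ is within $j-1$ steps of one of these two sets.

In both cases $\eta_j\le j\,\eta_{j-1}$. Put $r=\min(n,t)$. Using Theorem 3.3 when $n>t$, we obtain

$$\operatorname{TV}(P,Q)\le\binom nr2^{r-1}\eta_r\le\binom nr2^{r-1}\frac{r!}{k!}\,\eta_k\le\frac{(2n)^t}{2\,k!}\,\eta_k .\qquad∎$$

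To prove Theorem 3.4, apply the lemma to the two laws of $U_a$, with $n=m-1$ and $d=v-1$, as (2) allows. Part 1 is case (a), and part 2 is case (b). In each part the entries of degree at most $k+1$ are $\eta$-close. Hence (1) gives $\eta_k\le2^k\eta\le2\,k!\,\eta$, and both bounds follow. The claim about the exponent is proved at the end of Section A.7. ∎

For Corollary 3.5, Theorem 3.1 gives $v:=v(D)\le(2+o(1))k$. The case $v=1$ is trivial. A row $p_T$ with $|T|\le v$ is determined by the rows of degree at most $k$ inside $T$. All rows are linear in the profile, so this dependence can be written as an affine map.

Up to relabeling, there are finitely many domains on at most $v$ alternatives. The coefficients of these maps are therefore bounded in terms of $k$, and the profiles are $O_k(\eta)$-close up to degree $v$. If $m=v$ we are done. Otherwise Theorem 3.4(1) applies. ∎

### A.5 Proof of Proposition 3.6

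Euclidean balls have VC dimension $d+1$ [17]. The upper bounds follow from Theorem 3.1 and from Theorem 3.4(2) with $\eta=0$.

*Known positions.* Place $d+1$ alternatives at $0,e_1,\dots,e_d$. A voter at $x$ ranks a point $z$ by the score $\|x\|^2-\|x-z\|^2$. The origin scores $0$, and $e_i$ scores $y_i=2x_i-1$. Since $y$ is arbitrary, every ranking occurs. Both $\pi_d^0$ and $\pi_d^1$ from Example 2.3 lie on this domain, so its level is $d+1$.

*Unknown positions.* We show that $\pi_{d+1}^0$ and $\pi_{d+1}^1$ are each $d$-Euclidean. Place $c_0$ at $0$, $c_{i+1}$ at $e_i$ for $1\le i\le d$, and $c_1$ at $\tau(1,\dots,1)$ with $\tau>0$. The score of $c_1$ is

$$\tau\Big(\sum_i y_i+d-\tau d\Big).$$

For a sign vector $s$, choose distinct nonzero $y_i$ that realize its ranking with $c_1$ removed.

- If $s_1=+$, scale $y$ down until $\sum_i y_i+d>0$.
- If $s_1=-$ and some other sign is negative, the smallest $y_i$ is negative. Decrease it until $\sum_i y_i+d<0$.

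For small $\tau$, each of these finitely many voters ranks $c_1$ next to $c_0$, on the required side. This realizes every sign vector except possibly $(-,+,\dots,+)$, and hence one whole parity class. Exchanging the positions of $c_0$ and $c_1$ flips $s_1$ and realizes the other class.

In both constructions, further alternatives can be placed far away along a ray, so that all the chosen voters rank them last in the same order. ∎

### A.6 Proof of Theorem 4.2

Set

$$\eta=\frac{\varepsilon}{5(2m)^{2v-2}},\qquad L=\ln\frac{6m^{v+1}}\delta,\qquad n_0=\lceil L/\eta^2\rceil .$$

The protocol uses $m\binom{m-1}v n_0$ voters, which is within the stated bound. It records at most $2m^{v+1}$ frequencies.

By Hoeffding's inequality, a given frequency is off by more than $\eta$ with probability at most $2e^{-L}$. An outcome of probability above $\eta^2$ goes unobserved with probability at most $e^{-L}$. With probability at least $1-\delta$, neither failure occurs anywhere. We work on this event.

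*Accuracy.* Suppose that step 2 does not reject. Then $\mathcal F_a$ shatters no $v$-set, so $\operatorname{vc}(\mathcal F_a)\le v-1$. Let $P$ be the true law of $U_a$. A set outside $\mathcal F_a$ exhibits an unobserved outcome, so

$$P(\mathcal F_a^{\,c})\le2^v\binom{m-1}v\eta^2\le2m^v\eta^2\le\eta .$$

In particular, step 3 does not reject.

Let $P'$ be $P$ conditioned on $\mathcal F_a$. It is within TV distance $\eta$ of $P$, so it fits every recorded frequency within $2\eta$. The returned distribution $Q$ fits at least as well. The marginals of $P'$ and $Q$ thus differ entrywise by at most $4\eta$ on $v$-sets, and by at most $8\eta$ on $(v-1)$-sets. Lemma A.3, case (a), yields

$$\operatorname{TV}(P,Q)\le\eta+4(2m)^{2v-2}\eta\le\varepsilon .$$

*Acceptance.* If the support has dimension at most $v$, then by (2) every pair $(a,I)$ has an outcome of probability zero. So step 2 never rejects.

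*Running time.* Build $\mathcal F_a$ by introducing one alternative at a time. At each stage, keep the sets that pass the tests of all $I$ contained in the alternatives introduced so far. Each list has VC dimension at most $v-1$, and hence at most $m^{v-1}$ members by Sauer's lemma [20]. Step 4 is then a linear program of polynomial size. ∎

### A.7 Proof of Proposition 4.3

If two profiles give the same probability to every conjunction of at most $\lambda$ comparisons, then every protocol of load $\lambda$ has the same transcript law under both. This follows by conditioning on the protocol's randomness and on the earlier voters.

*Part 1.* The upper bounds are Theorem 3.4(1), used with chains, and Theorem 4.2, both with $v=d+1$. For the lower bounds, use the profiles of Section A.5. Load $d-1$ cannot separate $\pi_d^0$ from $\pi_d^1$, which share their positions. Load $d$ cannot separate $\pi_{d+1}^0$ from $\pi_{d+1}^1$. In each pair, some entry differs by at least $2^{-d}>2\varepsilon$.

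*Part 2.* Put $d=v-1$ and $n=m-1$. Fix a base ranking that starts with $a$. For $U\subseteq\mathcal A-a$ with $|U|\le d$, move $U$ to the top, keeping the base order inside and outside $U$. Let $D$ consist of these rankings.

Given a set $T$ of size $v+1$, let $c$ be its first member in the base order. A prefix that omits $c$ meets $T$ only inside $U$, so it cannot cut out $T-c$. Hence $v(D)\le v$.

Draw a uniform $d$-set $Y\subseteq\mathcal A-a$. Then draw $U$ uniformly among the even subsets of $Y$ for one profile, and among the odd subsets for the other. The entry $p_{\mathcal A}(a)$ equals $2^{2-v}$ in the first profile and $0$ in the second. A successful protocol must therefore have transcript laws at TV distance at least $1/3$.

We may assume $2\lambda\le n$. A comparison is determined by whether its two alternatives belong to $U$. Given the protocol's randomness and history, an interview can thus be simulated by a decision tree that reads exactly $2\lambda$ distinct membership bits.

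Consider a leaf that reads the set $J$. Given any $Y\not\subseteq J$, the set $U\cap J$ is a uniform subset of $Y\cap J$ under both profiles, so the leaf has the same probability under both. The TV distance for one interview is therefore at most the probability that the tree reads all of $Y$. The unread alternatives are exchangeable at every step. Under either profile, this probability is

$$\binom{2\lambda}{d}\Big/\binom nd\le(2\lambda/n)^d .$$

Coupling the interviews one after another, $N$ voters give distance at most $N(2\lambda/n)^d$. This proves the bound.

Finally, a row of degree at most $v$ depends on at most $v$ membership bits. The two profiles thus differ by at most $v/\binom{m-1}{v-1}$ on its entries, while they differ by $2^{2-v}$ on $p_{\mathcal A}(a)$. This proves the last claim of Theorem 3.4. ∎

### A.8 Proof of Corollary 4.4

Statements 1 and 2 are equivalent by Theorem 3.1. Statement 2 implies 4 by Theorem 4.2, with full rankings used when $m\le v$. Statement 4 clearly implies 3.

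Assume statement 3, with load $\lambda$. Suppose that some domain shatters a set $T$ of size $v\ge2$, and pass to the domain induced on $T$. Consider the mixtures of $\binom v{\lfloor v/2\rfloor}$ rankings from Section A.1. There are at most $v^{2\lambda}$ nonempty conjunctions of at most $\lambda$ comparisons on $T$.

If $\binom v{\lfloor v/2\rfloor}>v^{2\lambda}+1$, two different mixtures agree on all these conjunctions, so no protocol of load $\lambda$ separates them. By (1) and (4), their plurality matrices differ. This contradicts statement 3. Hence $v$ is bounded in terms of $\lambda$, which is statement 2. ∎
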